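# Dimension-Free Restoration of Most Pixels at the Sharp Sampling Rate via Overlapping Low Rank Patches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the critical sampling rate for stable image inpainting under a low rank patch prior when nothing but the ranks is assumed. Consider all $n\times n$ patches of a periodic $N\times N$ image, collected in groups whose ranks add up to $r$, and observe each pixel independently with probability $p$. Suppose that $r\le(1-\varepsilon)pn^2$ and that $N/n$ is large in terms of $p,\varepsilon,\eta$. Then, with high probability, every image that fits the prior and the samples up to an error $\delta$ is within a constant times $\delta$ of the true image on all but a fraction $\eta$ of the pixels. The constant depends only on $p,\varepsilon,\eta$. No incoherence is needed, and the groups may be chosen from the data. For bounded images, one singular value decomposition and one least squares problem give vanishing mean squared error as $\delta$ and $n/N$ tend to zero. If $p$ is below $r/n^2$ by a fixed margin, no method does so, even for some tolerance $\delta$ exponentially small in $n$. The main tool is a bound on the number of small singular values of random Fourier submatrices that is uniform over all frequency sets. The dimension-free constant is not effective. We also give an explicit one that is polylogarithmic in $n$.

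## 1 Introduction

Image inpainting asks for the values of an image at pixels that were lost or never measured. This requires a prior, and one of the most successful priors is that suitable groups of patches form matrices of nearly low rank [8, 11, 19].

Cai, Choi, Li and Yin [2] proved a restoration guarantee for this prior. They assume fixed groups, incoherent singular vectors, and a patch side $n$ comparable to the image side $N$. They show that nuclear norm minimization is exact once the number of samples exceeds the order of the rank times $\log^2N$, which they relate to the number of degrees of freedom. With noise, their bound on the root mean square error exceeds the noise level by a factor of order at least $N$.

This leaves open what fraction of the pixels the prior actually needs, particularly for small patches. A patch in an $r$-dimensional subspace has $r$ free parameters among its $n^2$ pixels, so the natural guess is $r/n^2$. For disjoint patches the guess is false, even under incoherence. If an image is constant on $2\times2$ blocks, its aligned disjoint patches lie in a perfectly incoherent subspace of dimension $n^2/4$. Yet at any sampling rate $p<1$, a fraction $(1-p)^4$ of the blocks receives no sample on average.

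We prove that the guess is correct when all overlapping patches are used and $r$ is the sum of the ranks of the groups. Above the rate
$$
p=r/n^2,
$$
and for $N/n$ large, all but a small fraction of the pixels are restored with an error amplification that does not depend on $n$, $N$, the image or the groups. Below this rate, no method is stable.

Our guarantee does not contain that of [2]. Theirs recovers every pixel and, through incoherence, depends on the average rank of the groups. Ours concerns most pixels and needs the total rank, at least locally in the image, to be less than $n^2$.

### 1.1 Key observation and overview of related works

An image whose overlapping patches lie near an $r$-dimensional subspace has its spectrum concentrated on a set $S$ of measure at most about $r/n^2$. This set is unknown and can be irregular at scale $1/n$. A sampling theorem whose constants depend on $S$ is therefore not enough. We obtain uniformity from three observations.

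First, the logarithm of a Gram determinant is submodular in the sample set. Independent sampling is therefore at least as good as sampling random residue classes modulo a prime. Second, for such periodic masks the problem splits into minors of a small Fourier matrix. The Galois group preserves their distribution, which forces their mean logarithm to be nonnegative. Third, the moments of the singular values depend on $S$ only through the large Fourier coefficients of $1_S$ and the additive relations among their positions. This allows the prime to be chosen independently of $n$.

- *Hankel matrix completion.* The guarantees in [2, 3, 14, 26] recover every entry. They require incoherence and oversample by unspecified constants and logarithmic factors.

- *Sampling at the Landau density.* Landau [12] showed that stable sampling requires a density at least the measure of the spectrum. Designed sampling sets approach this density for whole classes of spectra [6, 16, 18], and prime periods are a known device in that literature. Here the mask cannot be designed, and the stability constant must be the same for all spectra.

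- *Random Fourier submatrices.* Farrell [4] found the limiting singular value law when both rows and columns are random. Tulino, Verdú, Caire and Shamai [22] studied our log-determinant for a fixed Toeplitz symbol. Fourier submatrices can be exponentially ill conditioned [1], and Haikin and Zamir [9] observed diverging mean noise amplification for a contiguous band with random rows. To our knowledge, no bound uniform over deterministic frequency sets was known at the critical density.

- *Borrowed techniques.* Bounding small eigenvalues through the integrality of a determinant is an idea of Lück [15]. The submodular sampling inequality appears in [5]. The limit objects in Section 3.2 are of the kind introduced by Szegedy [20].

### 1.2 Organization and notation of paper

Section 2 presents the model and the main results, Section 3 contains the proofs, and Section 4 lists open questions.

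We write $[n]=\{0,\dots,n-1\}$, $\mathbb T=\mathbb R/\mathbb Z$ and $e_\theta(x)=e^{2\pi i\theta\cdot x}$. Images are real functions on $\Omega=\mathbb Z_N^2$, and $\ell_2$ norms are not normalized. The operator $\mathcal P_\Lambda$ is multiplication by $1_\Lambda$. A *Bernoulli$(p)$ set* contains each point independently with probability $p$. We identify the dual of $\mathbb Z_L^d$ with the grid $(L^{-1}\mathbb Z/\mathbb Z)^d$, and for $S\subseteq\mathbb T^d$ we write $S_L$ for its intersection with this grid. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change between occurrences.

## 2 Model and main results

The patch matrix of an image $z$ is
$$
\mathcal H(z)(k,l)=z(k+l),\qquad k\in[n]^2,\ l\in\Omega .
$$
Let $\Omega_1,\dots,\Omega_K$ be groups that cover $\Omega$, possibly with overlaps, and let $r_1,\dots,r_K$ be ranks. The *defect* of $z$ with respect to them is
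$$
\frac1{nN}\Big(\sum_{j=1}^K\ \min_{\operatorname{rank}X\le r_j}\big\|\mathcal H(z)|_{\Omega_j}-X\big\|_F^2\Big)^{1/2}. \tag{2.1}
$$
We write $\delta_r(z)$ for the defect with the single group $\Omega$ and rank $r$. Projecting every patch onto the sum of the $K$ column spaces shows that $\delta_r(z)$ is at most (2.1) whenever $r_1+\dots+r_K\le r$. A bound in terms of $\delta_r$ thus holds for all groupings at once.

We measure the error $e$ of a restoration by
$$
\operatorname{err}_\eta(e)=\min\big\{\lambda\ge0:\ |e(x)|>\lambda\text{ for at most }\eta N^2\text{ pixels }x\big\}.
$$

**Assumption 2.1.** Let $p\in(0,1)$ and $\varepsilon,\eta\in(0,1/2]$.

(a) The observed set $\Lambda$ is a Bernoulli$(p)$ subset of $\Omega$. We put $m=pN^2$.

(b) The integer $r$ satisfies $1\le r\le(1-\varepsilon)pn^2$.

**Remark 2.2.**

- We use the periodic boundary condition. For images bounded by $1$, the patches that wrap around contribute at most $2n/N$ to $\delta_r^2$.
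- Exceptional pixels must be allowed. Changing one unobserved pixel by $1$ changes $\delta_r$ by at most $1/N$.

Our main result says that any image which fits the prior and the samples is close to the true one.

**Theorem 2.3.** *There are absolute constants $C,c$ and a finite function $M_0(p,\varepsilon,\eta)$ with the following property. Let Assumption 2.1 hold, put*
$$
M=\min\Big\{M_0(p,\varepsilon,\eta),\ \Big(\frac{\log 2n}{\varepsilon\eta}\Big)^{C/(\varepsilon\eta^2)}\Big\},
$$
*and suppose that*
$$
N\ge C\varepsilon^{-2}\eta^{-2}\,n\log(M/p). \tag{2.2}
$$
*Fix any image $z^*$. With probability at least $1-3\exp(-c\varepsilon^2\eta^4m)$, all images $z$ simultaneously satisfy*
$$
\operatorname{err}_\eta(z-z^*)\le M\Big(\frac{\delta_r(z)}{\sqrt p}+\frac{\|\mathcal P_\Lambda(z-z^*)\|_2}{\sqrt m}\Big). \tag{2.3}
$$

For example, let $y=\mathcal P_\Lambda z^*+b$ with arbitrary noise satisfying $\|b\|_2\le\sqrt m\,\sigma$. Suppose a method returns $z$ with $\|\mathcal P_\Lambda z-y\|_2\le\sqrt m\,\sigma$ and with defect at most $\delta$ for some groups of total rank $r$, however these were found. Then
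$$
\operatorname{err}_\eta(z-z^*)\le M(\delta/\sqrt p+2\sigma).
$$
The factor $p^{-1/2}$ is needed for small $p$, as the choice $z^*=0$, $z=1_{\Omega\setminus\Lambda}$ shows.

A suitable $z$ can be computed in polynomial time without knowing the groups.

**Algorithm 1.** Given the zero-filled image $y=\mathcal P_\Lambda z^*$ and the rank $r$:

1. Let $\widehat Q$ be the projector onto $r$ leading left singular vectors of $\mathcal H(y)$.
2. Return a minimizer $\hat z$ of $n^{-2}\|(I-\widehat Q)\mathcal H(z)\|_F^2+\|\mathcal P_\Lambda z-y\|_2^2$.

**Theorem 2.4.** *In the setting of Theorem 2.3, let $\|z^*\|_\infty\le1$ and $\beta\in(0,1)$. With probability at least $1-\beta-3\exp(-c\varepsilon^2\eta^4m)$,*
$$
\operatorname{err}_\eta(\hat z-z^*)\le\frac{2M}{\sqrt p}\Big(\delta_r(z^*)^2+\frac{3n}{\sqrt{\beta m}}\Big)^{1/2}.
$$

We next show that the rate $r/n^2$ is sharp for every fixed number of groups. Fix $\rho\in(0,1)$ and $K\ge1$. Let $\mathcal M(\delta)$ consist of the images with $\|z\|_\infty\le1$ that have defect at most $\delta$ for some partition of $\Omega$ into $K$ groups of equal size, each with rank $\lfloor\rho n^2/K\rfloor$. Define
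$$
\mathcal R(\delta)=\inf_{\hat z}\ \sup_{z^*\in\mathcal M(\delta)}\ N^{-2}\,\mathbb E\|\hat z-z^*\|_2^2,
$$
where the infimum is over all estimators based on a Bernoulli$(p)$ set $\Lambda$ and on $\mathcal P_\Lambda z^*$.

**Theorem 2.5.** *Fix $p,\rho\in(0,1)$ and $K\ge1$. Let $n,N\to\infty$ through multiples of $K$, with $n/N\to0$.*

1. *If $p>\rho$ and $\delta\to0$, however slowly, then $\mathcal R(\delta)\to0$. This is attained by Algorithm 1 with $r=\lfloor\rho n^2\rfloor$, followed by clipping to $[-1,1]$.*
2. *If $p<\rho$, there is $c_0=c_0(p,\rho,K)>0$ such that $\liminf\mathcal R(e^{-c_0n})\ge c_0$.*

The total rank needs to be small only locally, so the number of groups can be arbitrary.

**Corollary 2.6.** *Fix $0<\rho<p<1$. Consider images bounded by $1$, with groupings whose defect tends to zero, and with $\rho n^2\ge1$. Tile each image by $N_0\times N_0$ blocks, where $n/N_0\to0$. Suppose that for all but a vanishing fraction of the blocks, the groups meeting the block have total rank at most $\rho n^2$. Then clipped Algorithm 1, run on each block with $r=\lfloor\rho n^2\rfloor$, has mean squared error tending to zero.*

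The dimension-free constant comes from a statement about Fourier matrices. Let $G$ be a finite abelian group, $S\subseteq\widehat G$ and $\Lambda\subseteq G$. Let $F_{\Lambda,S}$ be the corresponding submatrix of the unitary Fourier matrix. Denote by $\mathcal N(S,\Lambda;s)$ the number of eigenvalues of the $|S|\times|S|$ matrix $F_{\Lambda,S}^*F_{\Lambda,S}$ that are smaller than $s$.

**Theorem 2.7.** *For $p\in(0,1)$ and $\omega>0$ there exist $s>0$ and $L_0$ with the following property. Let $G$ be a finite abelian group whose order has no prime factor below $L_0$, and let $\Lambda$ be a Bernoulli$(p)$ subset of $G$. Then every $S\subseteq\widehat G$ with $|S|\le p|G|$ satisfies*
$$
\mathbb E\,\mathcal N(S,\Lambda;s)\le\omega|G|.
$$

The condition on prime factors cannot be dropped. If $S$ is the annihilator of a subgroup of order $q\ge 1/p$, the expected number of zero eigenvalues is $(1-p)^q|G|/q$. Theorem 2.3 nevertheless needs no arithmetic condition on $N$.

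## 3 Proofs of the main results

Let $V_S$ be the complex span of the characters in $S$, and let $\Pi_S$ be the orthogonal projector onto it. Then $\mathcal N(S,\Lambda;s)$ is the largest dimension of a subspace of $V_S$ whose nonzero elements satisfy $\|\mathcal P_\Lambda f\|_2^2<s\|f\|_2^2$. By interlacing, it changes by at most $1$ when one element is added to $S$ or to $\Lambda$.

*Some standard facts.*

**(F1)** (Chebotarev; see [21].) If $q$ is prime and $\zeta=e^{2\pi i/q}$, every square submatrix of $(\zeta^{jy})_{j,y\in\mathbb Z_q}$ is nonsingular.

**(F2)** (Hadamard–Fischer; see [10].) If $A$ is positive definite, then $\Lambda\mapsto\log\det A_{\Lambda,\Lambda}$ is submodular. That is, the increment from adding a point does not increase as $\Lambda$ grows.

**(F3)** ([17, 23].) A multigraph has two edge-disjoint spanning trees if every partition of its vertices into $j$ parts is crossed by at least $2(j-1)$ edges.

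**(F4)** Let $Z$ be a function of a Bernoulli$(p)$ subset of $\Omega$ that changes by at most $1$ when one point is added. Then
$$
\mathbb P(Z\ge\mathbb EZ+u)\le\exp\Big(-\frac{u^2}{2pN^2+2u/3}\Big).
$$
This is Freedman's inequality [7] for the Doob martingale, whose increments are bounded by $1$ and have conditional variance at most $p$.

**(F5)** ([25, Section 8.3].) Let $\mathcal C$ be a class of sets of VC dimension at most $v$, where $v\ge1$, and let $\sigma_x$ be independent signs. For each finite $\Lambda$,
$$
\mathbb E\sup_{E\in\mathcal C}\Big|\sum_{x\in\Lambda\cap E}\sigma_x\Big|\le C\sqrt{v|\Lambda|}.
$$
If $W$ is a real linear space of functions, the sets $\{w>1\}$ with $w\in W$ have VC dimension at most $\dim W+1$. We also use the symmetrization and contraction inequalities [13].

**(F6)** (Vaaler [24].) The intersection of a cube $[-1,1]^d$ with a $D$-dimensional linear subspace has $D$-dimensional volume at least $2^D$.

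### 3.1 Comparison with periodic masks

Let $G=\mathbb Z_L^d$, let $q$ be a prime dividing $L$, and let $a\in\mathbb Z^d$ be nonzero modulo $q$. The dual group is partitioned into $|G|/q$ *fibers*
$$
\Phi=\{\theta+ja/q:\ j\in\mathbb Z_q\}.
$$

**Lemma 3.1.** *Let $pq\ge1$ and $0<t\le1/4$. Let $\Lambda\subseteq G$ and $B\subseteq\mathbb Z_q$ be Bernoulli$(p)$ sets. Then every $S\subseteq\widehat G$ satisfies*
$$
\mathbb E\,\mathcal N(S,\Lambda;tp)\le|S|\,\frac{1+\log(pq)}{\log(1/(2t))}+2\sum_\Phi\mathbb E\big(|S\cap\Phi|-|B|\big)_+ .
$$

*Proof.* Let $s_1,\dots,s_{|S|}$ be the eigenvalues of $F_{\Lambda,S}^*F_{\Lambda,S}$, and put
$$
h(\Lambda)=\sum_i\log\Big(1+\frac{s_i}{tp}\Big)=\log\det\Big(I+\frac{\Pi_S}{tp}\Big)_{\Lambda,\Lambda}.
$$
The $i$th term equals $\log(1/t)+\log(t+s_i/p)$. The second summand is at most $\log(2t)$ if $s_i<tp$, and it is always at most $s_i/p$. Since $\mathbb E\sum_is_i=p|S|$,
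$$
\mathbb Eh(\Lambda)\le|S|\log\frac1t-\mathbb E\,\mathcal N(S,\Lambda;tp)\log\frac1{2t}+|S|. \tag{3.1}
$$

For a lower bound we use that $h$ is submodular, by (F2). Let $R$ and $T$ be disjoint sets, and let $T_p$ be a Bernoulli$(p)$ subset of $T$. Add the points of $T$ in a fixed order. Each point is present with probability $p$, and its increment is at least what it would be if all earlier points were present. Hence
$$
\mathbb Eh(R\cup T_p)\ge(1-p)h(R)+p\,h(R\cup T).
$$
Apply this in turn to the $q$ level sets of $x\mapsto a\cdot x\bmod q$. We obtain
$$
\mathbb Eh(\Lambda)\ge\mathbb Eh(\Lambda_B),\qquad\Lambda_B=\{x:\ a\cdot x\bmod q\in B\}.
$$

The space $V_\Phi$ consists of the functions $e_\theta(x)u(a\cdot x)$ with $u:\mathbb Z_q\to\mathbb C$. It is invariant under both $\mathcal P_{\Lambda_B}$ and $\Pi_S$. Identifying $\Phi$ with $\mathbb Z_q$, we get
$$
h(\Lambda_B)=\sum_\Phi\log\det\Big(I+\frac{X_\Phi^*X_\Phi}{tpq}\Big),\qquad X_\Phi=(\zeta^{jy})_{y\in B,\ j\in S\cap\Phi}.
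$$

Fix $\Phi$, condition on $|B|$, and let $k=\min(|S\cap\Phi|,|B|)$. Take a fixed $k$-subset $J$ of $S\cap\Phi$ and a uniformly random $k$-subset $B'$ of $B$. Then $B'$ is a uniformly random $k$-subset of $\mathbb Z_q$. Put
$$
\Delta(B')=\det(\zeta^{jy})_{y\in B',\,j\in J},
$$
with $\Delta=1$ if $k=0$. By the Cauchy–Binet formula, $\det(I+X^*X)$ is the sum of the squared moduli of all minors of $X$. So the term of $\Phi$ is at least
$$
k\log\frac1{tpq}+2\log|\Delta(B')|.
$$

By (F1), $\Delta(B')$ is a nonzero algebraic integer. The automorphism $\zeta\mapsto\zeta^g$ sends it to $\pm\Delta(gB')$. Therefore $\prod_{g=1}^{q-1}|\Delta(gB')|$ is a positive integer. Every $gB'$ has the same distribution as $B'$, and so
$$
\mathbb E\log|\Delta(B')|\ge0 .
$$
Since $k=|S\cap\Phi|-(|S\cap\Phi|-|B|)_+$ and $pq\ge1$, summing over the fibers gives
$$
\mathbb Eh(\Lambda)\ge|S|\log\frac1t-|S|\log(pq)-\log\frac1t\,\sum_\Phi\mathbb E\big(|S\cap\Phi|-|B|\big)_+ .
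$$
Combine this with (3.1) and $\log(1/t)\le2\log(1/(2t))$. ∎

For the spectra that arise from patches, a small prime distributes $S$ evenly among the fibers.

**Lemma 3.2.** *Let $0<\omega\le1/4$. Let $S\subseteq\mathbb T^2$ satisfy $1_S\le\psi\le2$, where $\psi$ is a trigonometric polynomial with frequencies in $(-n,n)^2$ and mean at most $p$. Then there are arbitrarily large $L$ such that a Bernoulli$(p)$ set $\Lambda\subseteq\mathbb Z_L^2$ satisfies*
$$
\mathbb E\,\mathcal N(S_L,\Lambda;tp)\le\omega pL^2,\qquad t=\Big(\frac{\log2n}{\omega}\Big)^{-C/\omega}.
$$

*Proof.* Let $X=C_1\log(2n)/(\omega^2p)$, with $C_1$ a large constant. Choose a uniformly random prime $q\in[X,2X]$, and then a uniformly random nonzero $a\in\mathbb Z_q^2$.

By Chebyshev's estimate there are at least $cX/\log X$ such primes. At most $\log n/\log X$ of them divide a given nonzero $x\in(-n,n)^2\cap\mathbb Z^2$. If $q\nmid x$, then $a\cdot x\equiv0\pmod q$ with probability at most $1/q$. Altogether,
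$$
\mathbb P(a\cdot x\equiv0)\le C\log(2n)/X .
$$
Since $\sum_x|\hat\psi(x)|^2=\int\psi^2\le2p$, some pair $(q,a)$ satisfies
$$
\sum_{x\ne0,\ a\cdot x\equiv0}|\hat\psi(x)|^2\le Cp\log(2n)/q .
$$

Let $L\ge2n$ be a multiple of $q$. The fiber through $\theta$ contains at most
$$
\sum_{j\in\mathbb Z_q}\psi(\theta+ja/q)=q\sum_{a\cdot x\equiv0}\hat\psi(x)e_\theta(x)
$$
points of $S$. For $\theta$ uniform on the grid, this quantity has mean at most $pq$ and variance at most $Cpq\log2n$. The variable $|B|$ has mean $pq$ and variance at most $pq$. Also $|S_L|\le pL^2$. Lemma 3.1 therefore gives
$$
\frac{\mathbb E\,\mathcal N(S_L,\Lambda;tp)}{pL^2}\le\frac{1+\log(pq)}{\log(1/(2t))}+C\sqrt{\frac{\log2n}{pq}} .
$$
The second term is at most $\omega/2$ by the choice of $C_1$. The first is at most $\omega/2$ for the stated $t$. ∎

### 3.2 Proof of Theorem 2.7

Lemma 3.1 needs a subgroup of small prime index, and the groups in Theorem 2.7 have none. We will replace them by other groups with nearly the same spectral moments.

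Fix $p$. For $S\subseteq\widehat G$, define a function on $G$ and a measure on $[0,1]$ by
$$
\kappa_S(x)=\frac1{|G|}\sum_{\chi\in S}\chi(x),\qquad\mu_S=\frac1{|G|}\,\mathbb E\sum_i\delta_{s_i}.
$$
Then $\kappa_S*\kappa_S=\kappa_S$, $\|\kappa_S\|_2\le1$, and $\mu_S([0,s))=\mathbb E\,\mathcal N(S,\Lambda;s)/|G|$.

Let $D$ be a connected directed multigraph with a root, and let $\kappa$ be a function on an abelian group $\Gamma$. Put
$$
\hom(D,\kappa)=\sum_{\substack{x:V(D)\to\Gamma\\ x_{\rm root}=0}}\ \prod_{(u,v)\in E(D)}\kappa(x_u-x_v).
$$

**Lemma 3.3.** *For each $k\ge0$ there is a finite linear combination $\mathfrak m_k$ of the functionals $\hom(D,\cdot)$, depending only on $k$ and $p$, with the following properties.*

1. *For every finite $G$ and every $S\subseteq\widehat G$, the $k$th moment of $\mu_S$ is $\mathfrak m_k(\kappa_S)$.*
2. *On the unit ball of $\ell_2(\Gamma)$, for any abelian group $\Gamma$, the sums converge absolutely and*
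$$
|\mathfrak m_k(\kappa)-\mathfrak m_k(\kappa')|\le C_{k,p}\|\kappa-\kappa'\|_\infty .
$$

*Proof.* Take $\mathfrak m_0(\kappa)=\kappa(0)$, which corresponds to a single loop. For $k\ge1$ the moment is
$$
\frac{\mathbb E\operatorname{tr}(\mathcal P_\Lambda\Pi_S)^k}{|G|}=\frac1{|G|}\sum_{x_1,\dots,x_k}\mathbb E\Big[\prod_j1_\Lambda(x_j)\Big]\prod_j\kappa_S(x_j-x_{j+1}),
$$
where $x_{k+1}=x_1$. By independence and the moment–cumulant formula, the expectation equals
$$
\sum_\pi c_\pi(p)\,1\{x\text{ is constant on each block of }\pi\},
$$
where $\pi$ runs over the partitions of $\{1,\dots,k\}$. Thus the moment is a linear combination of terms $\hom(D,\kappa_S)$, where $D$ is a quotient of the directed $k$-cycle. In such a graph, equally many edges cross each cut in the two directions.

Suppose a cut has exactly two edges. Average over a common translation of all labels on one side of it. This replaces the two factors on the cut by their convolution. Since $\kappa_S*\kappa_S=1_{\{0\}}*\kappa_S$, we may replace $\kappa_S$ by $1_{\{0\}}$ on one of the two edges. In other words, we may contract that edge. Contraction preserves the balance of cuts. Repeating, we reach a graph that either has one vertex or has at least four edges in every cut. We define $\mathfrak m_k$ using these reduced graphs, which proves (1).

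In a reduced graph, a partition into $j\ge2$ parts is crossed by at least $2j$ edges. By (F3), the graph still has two edge-disjoint spanning trees after any one edge $e_0$ is deleted. Place a function $\kappa_e$ on each edge $e$, with $\|\kappa_e\|_2\le1$ for $e\ne e_0$. Bound the factors outside the two trees by their suprema, and apply the Cauchy–Schwarz inequality to the two trees. For a spanning tree, the sum over $x$ of the squared modulus of its product equals $\prod_e\|\kappa_e\|_2^2\le1$. Hence the whole sum is absolutely bounded by $\|\kappa_{e_0}\|_\infty$. Replacing $\kappa$ by $\kappa'$ one edge at a time proves (2). ∎

Call a function $\kappa$ on a torsion-free abelian group *admissible* if $\|\kappa\|_2\le1$, $\kappa(0)\le p$, and both $\kappa$ and $1_{\{0\}}-\kappa$ are positive definite functions.

**Lemma 3.4.** *For every finitely supported admissible $\kappa$ there is a measure $\mu_\kappa$ on $[0,1]$ with moments $\mathfrak m_k(\kappa)$, and $\mu_\kappa(\{0\})=0$. Any two such functions on the same group satisfy*
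$$
\mu_{\kappa'}([0,s))\le\mu_\kappa([0,s])+\|\kappa-\kappa'\|_2\qquad(s>0). \tag{3.2}
$$

*Proof.* A finitely generated torsion-free abelian group is free, so we may regard $\kappa$ as a function on $\mathbb Z^d$ with $d\ge1$. By admissibility,
$$
f(\theta)=\sum_x\kappa(x)e_{-\theta}(x)
$$
takes values in $[0,1]$. Let $G=\mathbb Z_L^d$, and let $U_\theta$, $\theta\in\widehat G$, be independent and uniform on $[0,1]$. Put $S=\{\theta:U_\theta\le f(\theta)\}$.

For large $L$, the support of $\kappa$ embeds in $G$, and for fixed $k$ the value $\mathfrak m_k(\kappa)$ is the same on $G$ as on $\mathbb Z^d$. Moreover $\mathbb E\kappa_S=\kappa$. Hoeffding's inequality and a union bound give $\mathbb E\|\kappa_S-\kappa\|_\infty\to0$ as $L\to\infty$. By Lemma 3.3, $\mathbb E\mu_S$ converges weakly to a measure $\mu_\kappa$ with the required moments.

Choose $a\ne0$ in $\mathbb Z^d$ with $a\cdot x\ne0$ for all nonzero $x$ in the support of $\kappa$. For every large prime $q$, the same holds modulo $q$. Let $L\to\infty$ through multiples of $q$. The sum of $f$ over any fiber is then $q\kappa(0)\le pq$. So $|S\cap\Phi|$ has mean and variance at most $pq$, and
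$$
\mathbb E(|S\cap\Phi|-|B|)_+\le\sqrt{2pq}.
$$
Lemma 3.1 yields
$$
\mu_\kappa([0,tp))\le\frac{1+\log(pq)}{\log(1/(2t))}+2\sqrt{2p/q}.
$$
Letting $t\to0$ and then $q\to\infty$ shows that $\mu_\kappa(\{0\})=0$.

For (3.2), place both supports in one copy of $\mathbb Z^d$, and construct $S$ and $S'$ from the same variables $U_\theta$. For large $L$, the quantity $\mathbb E|S\triangle S'|/|G|$ is the grid average of $|f-f'|$, which is at most $\|\kappa-\kappa'\|_2$. By interlacing,
$$
\mu_{S'}([0,s))\le\mu_S([0,s])+|S\triangle S'|/|G|.
$$
Take expectations and pass to the limit, using that $[0,s)$ is relatively open and $[0,s]$ is closed. ∎

*Proof of Theorem 2.7.* Suppose the theorem fails for some $p$ and $\omega$. Then there are pairs $(G_i,S_i)$ such that $|G_i|$ has no prime factor below $i$, $|S_i|\le p|G_i|$, and $\mu_{S_i}([0,1/i))>\omega$. Fix a nonprincipal ultrafilter $\mathcal U$, and let $\mu$ be the weak limit of $\mu_{S_i}$ along it. Then $\mu(\{0\})\ge\omega$.

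Let $\Gamma$ be the ultraproduct of the groups $G_i$. It is torsion-free, because each fixed positive integer is eventually coprime to $|G_i|$. For $x=(x_i)\in\Gamma$ put
$$
\kappa(x)=\lim_{\mathcal U}\kappa_{S_i}(x_i).
$$
The conditions defining admissibility can be tested on finitely many points at a time. They pass to the limit, so $\kappa$ is admissible.

We claim that $\mu$ has moments $\mathfrak m_k(\kappa)$. For $\gamma>0$ the set $A=\{|\kappa|>\gamma\}$ is finite. Choose representatives of its elements, and let $A_i\subseteq G_i$ be the set of their $i$th coordinates. For $\mathcal U$-almost all $i$ we have $|\kappa_{S_i}|\le2\gamma$ outside $A_i$, since otherwise we could construct a point outside $A$ with $|\kappa|\ge2\gamma$.

Each additive relation among elements of $A$ holds in $\Gamma$ exactly when it holds in $G_i$ for $\mathcal U$-almost all $i$. Only finitely many relations enter $\mathfrak m_k$. Hence
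$$
\lim_{\mathcal U}\mathfrak m_k(\kappa_{S_i}1_{A_i})=\mathfrak m_k(\kappa1_A).
$$
Lemma 3.3(2) and $\gamma\to0$ prove the claim.

Next, $\kappa$ is an $\ell_2$ limit of finitely supported admissible functions. Indeed, take a finitely generated subgroup, identified with $\mathbb Z^d$, that carries nearly all of the $\ell_2$ norm of $\kappa$. Let $w(x)=\prod_j(1-|x_j|/R)_+$ on this subgroup and $w=0$ elsewhere. This function is positive definite with $w(0)=1$. By the Schur product theorem $w\kappa$ is admissible, and for large $R$ it is close to $\kappa$.

Let $\kappa_j\to\kappa$ be such a sequence. By Lemma 3.3(2), $\mu_{\kappa_j}\to\mu$ weakly. Apply (3.2) to $\kappa_j$ and $\kappa_{j'}$, and let $j'\to\infty$. This gives
$$
\mu([0,s))\le\mu_{\kappa_j}([0,s])+\|\kappa-\kappa_j\|_2 .
$$
Letting $s\to0$ and then $j\to\infty$, we obtain $\mu(\{0\})=0$, a contradiction. ∎

### 3.3 Proof of Theorem 2.3

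The preceding bounds hold on auxiliary tori. We first transfer them to $\Omega$. For $S\subseteq\mathbb T^2$ and an integer $\ell\ge2$, let $S^+$ be the closed $1/\ell$-neighborhood of $S$ in the maximum metric.

**Lemma 3.5.** *Let $k\ge1$ be an integer with $(k+1)\ell\le N/4$, and let $4^{-k}(N/\ell)^2\le s\le1/8$. Let $L\ge N$, and let $\Lambda\subseteq\mathbb Z_N^2$ and $\Lambda'\subseteq\mathbb Z_L^2$ be Bernoulli sets of the same rate. Then*
$$
\frac{\mathbb E\,\mathcal N(S_N,\Lambda;s)}{N^2}\le\frac{8\,\mathbb E\,\mathcal N(S^+_L,\Lambda';25s)}{L^2}+\frac{8(k+1)\ell}{N}\cdot\frac{|S_N|}{N^2}.
$$

*Proof.* Put $N'=N-(k+1)(\ell-1)$. Let $g$ be the convolution of $1_{[N']^2}$ with $k+1$ copies of the uniform distribution on $[\ell]^2$. Then $0\le g\le1$, $g$ is supported in $[N]^2$, and $g\ne1$ at no more than $4(k+1)\ell N$ points of this square.

Write $D_b(\theta)=\sum_{x\in[b]^2}e_{-\theta}(x)$. If $\theta$ has distance at least $1/\ell$ from $0$, then $|D_\ell(\theta)|\le\ell^2/2$, and hence
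$$
|\hat g(\theta)|\le2^{-k}\ell^{-2}|D_\ell(\theta)|\,|D_{N'}(\theta)|.
$$

Let $f=\sum_{\xi\in S_N}c_\xi e_\xi$. Regard $gf$ as a function on $\mathbb Z_L^2$, and let $\Pi$ be the projector onto $V_{S_L^+}$. For $\theta\notin S^+$, the Cauchy–Schwarz inequality gives
$$
|\widehat{gf}(\theta)|^2\le4^{-k}\ell^{-4}\Big(\sum_\xi|D_\ell(\theta-\xi)|^2\Big)\Big(\sum_\xi|c_\xi|^2|D_{N'}(\theta-\xi)|^2\Big).
$$
By Parseval's identity the first sum is at most $N^2\ell^2$. The average of the second over the $L$-grid is $N'^2\sum_\xi|c_\xi|^2\le\|f\|_2^2$. Therefore
$$
\|(I-\Pi)(gf)\|_2^2\le4^{-k}(N/\ell)^2\|f\|_2^2\le s\|f\|_2^2. \tag{3.3}
$$

On $V_{S_N}$, the form $\|1_{\{g\ne1\}}f\|_2^2$ has trace at most $4(k+1)\ell|S_N|/N$. So $\|gf\|_2^2\ge\|f\|_2^2/2$ on a subspace of codimension at most $8(k+1)\ell|S_N|/N$. Intersect this subspace with the eigenspace counted by $\mathcal N(S_N,\Lambda;s)$, and multiply by $g$. We obtain a space of functions $v$ supported in $[N]^2$, of dimension at least
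$$
\mathcal N(S_N,\Lambda;s)-8(k+1)\ell|S_N|/N .
$$
On this space, both $\|\mathcal P_\Lambda v\|_2^2$ and, by (3.3), $\|(I-\Pi)v\|_2^2$ are at most $2s\|v\|_2^2$.

Place $\lfloor L/N\rfloor^2\ge L^2/(4N^2)$ disjoint translates of $[N]^2$ in $\mathbb Z_L^2$. In each one, perform this construction with the restriction of $\Lambda'$. Let $V$ be the orthogonal sum of the resulting spaces.

Since the supports are disjoint, $\|\mathcal P_{\Lambda'}v\|_2^2\le2s\|v\|_2^2$ on $V$. The form $\|(I-\Pi)v\|_2^2$ has trace at most $2s\dim V$. It is therefore at most $4s\|v\|_2^2$ on a subspace of dimension at least $\frac12\dim V$. On that subspace,
$$
\|\Pi v\|_2^2\ge\tfrac12\|v\|_2^2,\qquad\|\mathcal P_{\Lambda'}\Pi v\|_2^2\le12s\|v\|_2^2\le24s\|\Pi v\|_2^2 .
$$
Thus $\mathcal N(S_L^+,\Lambda';25s)\ge\frac12\dim V$. Taking expectations finishes the proof. ∎

We now prove Theorem 2.3. With $c_1$ a small absolute constant, put
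$$
\omega=c_1\varepsilon\eta^2,\qquad\ell=\lceil500n/\varepsilon\rceil,\qquad p_0=(1-\varepsilon/2)p,\qquad p_1=\varepsilon p/2 .
$$
We may assume that $\Lambda\supseteq\Lambda_0\cup\Lambda_1$, where $\Lambda_0$ and $\Lambda_1$ are independent Bernoulli sets of rates $p_0$ and $p_1$.

*From patches to spectra.* Let $Q$ be an orthogonal projector of rank $r$ on $\mathbb R^{n^2}$. Put
$$
v_\theta=(e_\theta(k))_{k\in[n]^2},\qquad\varphi(\theta)=n^{-2}\|Qv_\theta\|_2^2 .
$$
This is a trigonometric polynomial with frequencies in $(-n,n)^2$, values in $[0,1]$, and mean $r/n^2$. It is $8\pi n$-Lipschitz in the maximum metric. For an image $z=\sum_\theta c_\theta e_\theta$, orthogonality gives
$$
(nN)^{-2}\|(I-Q)\mathcal H(z)\|_F^2=\sum_\theta|c_\theta|^2(1-\varphi(\theta)). \tag{3.4}
$$

Divide $\mathbb T^2$ into $\ell^2$ equal square cells. Let $S=S(Q)$ be the union of the cells containing a point where $\varphi\ge1-\varepsilon/8$. Then $\varphi\ge1-\varepsilon/4$ on $S^+$. So $\psi=\varphi/(1-\varepsilon/4)$ satisfies
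$$
1_{S^+}\le\psi\le2,\qquad\int\psi\le p_0 .
$$
In particular $|S_L^+|\le p_0L^2$ for all $L\ge n$, and $S$ has at most $p\ell^2$ cells. The family $\mathcal S$ of all sets $S(Q)$ therefore satisfies
$$
|\mathcal S|\le(e/p)^{p\ell^2}. \tag{3.5}
$$
Apply (3.4) with an optimal $Q$. Every image $z$ then has, for some $S\in\mathcal S$, a decomposition
$$
z=f+u_0,\qquad f\in V_{S_N},\qquad\|u_0\|_2\le\sqrt{8/\varepsilon}\,N\delta_r(z). \tag{3.6}
$$

*Few directions are poorly sampled.* Define $t$ and $s$ by
$$
M=\frac9{\omega\sqrt{\varepsilon t}},\qquad s=tp .
$$
We claim that $t\le1/8$, and that for every $S\in\mathcal S$ there is $L\ge N$ with
$$
\mathbb E\,\mathcal N(S_L^+,\Lambda';25s)\le\omega pL^2 \tag{3.7}
$$
for a Bernoulli$(p_0)$ set $\Lambda'$.

By Theorem 2.7, applied with $p_0$, $\omega p$ and a large prime $L$, this holds whenever $t\le t_0$ for some $t_0=t_0(p,\varepsilon,\eta)\le1/8$. We define $M_0=9/(\omega\sqrt{\varepsilon t_0})$. By Lemma 3.2, it also holds whenever $t\le(\log(2n)/\omega)^{-C/\omega}$. This covers the second entry in the definition of $M$, and the claim follows.

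Since $1/(\omega t)\le M^2$, condition (2.2) gives
$$
N/\ell\ge C\omega^{-1}\log\frac1{\omega tp} \tag{3.8}
$$
with $C$ as large as we wish. So Lemma 3.5 applies with $k+1=\lfloor\omega N/\ell\rfloor$. Together with (3.7), it gives $\mathbb E\,\mathcal N(S_N,\Lambda_0;s)\le16\omega m$. By (F4),
$$
\mathcal N(S_N,\Lambda_0;s)\le17\omega m \tag{3.9}
$$
except with probability $\exp(-\omega^2m/3)$.

*The second sample controls these directions.* Fix $S\in\mathcal S$ and a set $\Lambda_0$ satisfying (3.9). Let $E\subseteq V_{S_N}$ be the eigenspace counted in (3.9). Let $f_0\in V_{S_N}$ minimize $\|\mathcal P_{\Lambda_0}(f_0-z^*)\|_2$. Let $W$ be the real span of $\operatorname{Re}f_0-z^*$ and the real parts of the elements of $E$. It does not depend on $\Lambda_1$. Since $m\ge(N/n)^2\ge\omega^{-2}$, we have $\dim W+1\le C\omega m$.

Define
$$
Z_1=\sup_{w\in W}\big(p_1|\{w>1\}|-|\Lambda_1\cap\{w>1\}|\big),
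$$
$$
Z_2=\sup_{u\in V_{S_N},\ \|u\|_2\le\omega N}\ \sum_{x\in\Lambda_1}\min\{1,|\operatorname{Re}u(x)|\}.
$$
Symmetrization and (F5) give $\mathbb EZ_1\le C\sqrt{\omega\varepsilon}\,m$. The diagonal entries of $\Pi_{S_N}$ are at most $p$. So symmetrization and contraction give
$$
\mathbb EZ_2\le\omega p_1N^2+C\omega N\,\mathbb E\Big\|\Pi_{S_N}\sum_{x\in\Lambda_1}\sigma_x1_{\{x\}}\Big\|_2\le C\omega m .
$$
For small $c_1$, both expectations are at most $\eta p_1N^2/20$. By (F4),
$$
Z_1,\ Z_2\le\eta p_1N^2/10 \tag{3.10}
$$
except with probability $2\exp(-c\varepsilon\eta^2m)\le2\exp(-\omega^2m/3)$.

By (3.5) and (3.8), $|\mathcal S|\le\exp(\omega^2m/6)$. Hence (3.9) and (3.10) hold for all $S\in\mathcal S$ with probability at least $1-3\exp(-\omega^2m/6)$. We work on this event.

*Estimation of the error.* Let $z$ be any image, decomposed as in (3.6), and put $e=z-z^*$. Take any
$$
A>\|\mathcal P_\Lambda e\|_2+\|u_0\|_2,\qquad\text{and put}\qquad\lambda=\frac A{\omega N\sqrt s}.
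$$
Because $f_0$ is a least squares fit,
$$
\|\mathcal P_{\Lambda_0}(f-f_0)\|_2\le\|\mathcal P_{\Lambda_0}(f-z^*)\|_2\le A .
$$
So the component $u_1$ of $f-f_0$ orthogonal to $E$ satisfies $\|u_1\|_2\le A/\sqrt s=\omega N\lambda$. Taking real parts, we can write
$$
e=w+\operatorname{Re}u_1+\operatorname{Re}u_0,\qquad w\in W .
$$

If $|w(x)|>2\lambda$, then $|\operatorname{Re}u_1(x)|>\lambda$ or $|e(x)-\operatorname{Re}u_0(x)|>\lambda$. The first inequality holds at no more than $Z_2$ points of $\Lambda_1$. The second holds at no more than $A^2/\lambda^2\le\omega^2m\le\eta p_1N^2/10$ points of $\Lambda_1$. Applying the definition of $Z_1$ to $\pm w/(2\lambda)$, we obtain
$$
p_1\,|\{|w|>2\lambda\}|\le2Z_1+Z_2+\eta p_1N^2/10\le\tfrac25\eta p_1N^2 .
$$

Finally, $\|u_0+u_1\|_2\le2\omega N\lambda$. So $|u_0+u_1|>\lambda$ at no more than $4\omega^2N^2\le\eta N^2/2$ pixels. It follows that
$$
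\operatorname{err}_\eta(e)\le3\lambda=\frac{3A}{\omega\sqrt{tm}} .
$$
Let $A$ decrease to $\|\mathcal P_\Lambda e\|_2+\|u_0\|_2$, and use (3.6). This gives (2.3). ∎

### 3.4 Proof of Theorem 2.4

Let $Q$ be an optimal rank $r$ projector for $z^*$, and put
$$
\Sigma=\frac{\mathcal H(z^*)\mathcal H(z^*)^T}{N^2},\qquad\widehat\Sigma=\frac{\mathcal H(y)\mathcal H(y)^T}{p^2N^2}.
$$
By periodicity both matrices have constant diagonals. So $\widehat\Sigma-\Sigma=Y+\gamma I$, where $\gamma$ is a scalar and $Y$ has zero diagonal. An off-diagonal entry of $Y$ has the form
$$
N^{-2}\sum_x\big(p^{-2}1_\Lambda(x)1_\Lambda(x+k)-1\big)z^*(x)z^*(x+k),\qquad k\ne0 .
$$
Each summand has mean zero and variance at most $p^{-2}$, and is correlated with at most two others. Hence $\mathbb E\|Y\|_F^2\le3n^4/(pN)^2$. With probability at least $1-\beta$,
$$
\|Y\|_F\le\sqrt{3/\beta}\;n^2/(pN).
$$

We have $\operatorname{tr}((Q-\widehat Q)\widehat\Sigma)\le0$, $\operatorname{tr}(Q-\widehat Q)=0$ and $\|Q-\widehat Q\|_F\le\sqrt{2r}$. Using also $r\le pn^2$,
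$$
\begin{aligned}
\Delta^2:=\frac{\|(I-\widehat Q)\mathcal H(z^*)\|_F^2}{(nN)^2}
&=\delta_r(z^*)^2+\frac{\operatorname{tr}((Q-\widehat Q)\Sigma)}{n^2}\\
&\le\delta_r(z^*)^2+\frac{\sqrt{2r}\,\|Y\|_F}{n^2}
\le\delta_r(z^*)^2+\frac{3n}{\sqrt{\beta m}} .
\end{aligned}
$$
The objective of Algorithm 1 takes the value $N^2\Delta^2$ at $z^*$. Hence $\delta_r(\hat z)\le\Delta$ and $\|\mathcal P_\Lambda(\hat z-z^*)\|_2\le N\Delta$. Since (2.3) holds for all $z$ at once, it applies to $\hat z$ and gives the result. ∎

### 3.5 Proofs of Theorem 2.5 and Corollary 2.6

*Above the threshold.* Put $\varepsilon=\min\{1/2,\,1-\rho/p\}$, and fix $\eta$ and $\beta$. Since $M\le M_0(p,\varepsilon,\eta)$ and $n/N\to0$, condition (2.2) eventually holds. The bound of Theorem 2.4 tends to zero when $\delta_r(z^*)\to0$.

Clipping does not increase the error at any pixel, and it makes every squared error at most $4$. So the mean squared error is at most $4\eta+4\beta+o(1)$, uniformly in $z^*$. As $\eta$ and $\beta$ are arbitrary, this proves Theorem 2.5(1). The argument uses only $\delta_r(z^*)\to0$ and $n/N\to0$.

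*Proof of Corollary 2.6.* Regard each block as a periodic image. All but a fraction $2n/N_0$ of its patches are patches of the whole image indexed by points of the block. Each remaining patch has squared norm at most $n^2$.

Let $\delta$ be the defect of the whole image. The sum of $\delta_r^2$ over the blocks that satisfy the rank condition, divided by the number of all blocks, is then at most $\delta^2+2n/N_0$. By Markov's inequality, $\delta_r=o(1)$ on all but a vanishing fraction of the blocks. Apply the preceding argument to these blocks. The others contribute $o(1)$. ∎

*Below the threshold.* Choose $\alpha\in(p,\rho)$ and $\gamma>0$ with $(\alpha+2\gamma)(1+\gamma)<\rho$. We first construct a subspace of $\mathbb R^n$ that nearly contains all segments with frequencies $|\theta|\le\alpha/2$.

Put $b=\lceil1/\gamma\rceil$, $k=\lfloor\gamma n/(2b)\rfloor$ and $n'=n+2k(b-1)\le(1+\gamma)n$. Let $g$ be the convolution of $1_{[n+k(b-1)]}$ with $k$ copies of the uniform distribution on $[b]$. It is supported in $[n']$ and equals $1$ at $n$ consecutive points. Moreover $|\hat g|\le n'2^{-k}$ at distance at least $\gamma$ from $0$.

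For $|\theta|\le\alpha/2$, expand $ge_\theta$ in the characters of $\mathbb Z_{n'}$. The coefficients at frequencies outside $[-\alpha/2-\gamma,\alpha/2+\gamma]$ have modulus at most $2^{-k}$. Restrict to the points where $g=1$, and translate. We find that $e_\theta|_{[n]}$ is within $n'2^{-k}$, in the maximum norm, of the span of the remaining characters. This span is closed under conjugation. It is thus the complexification of a space $U\subseteq\mathbb R^n$, and for large $n$
$$
\dim U\le(\alpha+2\gamma)n'+1\le\rho n .
$$

Let $V$ be the space of real images that vanish unless $K\mid x_1$, and whose rows $z(x_1,\cdot)$ have only frequencies $|\theta|\le\alpha/2$. Then $\dim V\ge(\alpha N-1)N/K$. Group the patches by the residue of $l_1$ modulo $K$. Within one group, all patches are supported on the same $n/K$ rows. Projecting each of these rows onto $U$ gives rank at most $\lfloor\rho n^2/K\rfloor$.

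By orthogonality, as in (3.4), every image in
$$
\mathcal B=V\cap[-1,1]^\Omega
$$
has defect at most $n'2^{-k}$. Hence $\mathcal B\subseteq\mathcal M(e^{-c_0n})$ for small $c_0$ and large $n$.

Draw $z^*$ uniformly from $\mathcal B$, whose volume is at least $1$ by (F6). With probability tending to one, at most $(p+\alpha)N^2/(2K)$ samples satisfy $K\mid x_1$. In that case, for large $N$, the space $V_0=V\cap\ker\mathcal P_\Lambda$ has dimension
$$
j\ge(\alpha-p)N^2/(3K).
$$
Condition on such a $\Lambda$ and on any randomness of the estimator. The estimator is then constant on each coset of $V_0$.

Consider the set of $z^*\in\mathcal B$ with $\|\hat z-z^*\|_2\le\tau N$. It meets each coset inside a ball of radius $\tau N$. Its projection onto the orthogonal complement of $V_0$ in $V$ lies in a ball of radius $N$. In any dimension, a ball of radius $N$ has volume at most $e^{\pi N^2}$, because $\int e^{-\pi|u|^2}du=1$. So the set has volume at most $\tau^je^{2\pi N^2}$.

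For small $\tau=\tau(p,\rho,K)$, this is at most $e^{-N^2}$. Thus every estimator has $\|\hat z-z^*\|_2>\tau N$ with probability $1-o(1)$, uniformly over estimators. Decreasing $c_0$ so that $c_0\le\tau^2$ proves Theorem 2.5(2). ∎

## 4 Conclusion and future works

For overlapping patches that are small compared with the image, the critical rate for stable inpainting of most pixels is the total rank divided by the patch area. Above this rate, the stability constant is independent of the patch size and the image size, and neither incoherence nor knowledge of the groups is required.

Several questions remain. First, $M_0$ comes from a compactness argument, and our explicit constant is exponential in $1/(\varepsilon\eta^2)$. We do not know whether $M$ can be polynomial in $1/\eta$, which would give a power law for the mean squared error. Nor do we know whether it can be independent of $p$ and $n$ at the same time.

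Second, the lower bound uses a positive, though exponentially small, defect. It makes no claim about unstable recovery of images whose patch matrices have exactly low rank.

Finally, when so many groups are interleaved that their ranks add up to more than $n^2$ in every region, our upper bounds give no information. Theorem 2.5 shows that small ranks of the individual groups cannot suffice there. It would be valuable to find a condition on the groups under which a sharp threshold persists.
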